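# How Many Samples per Source Class Determine the $n$-Shot Transfer Error?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transfer learning with randomly drawn classes. A feature map is evaluated on $l$ source classes with $m$ samples each, and is then used on new classes by the nearest class-center classifier with $n$ samples each. We ask how large $n$ can be if the source data are to determine the transfer error. For any fixed accuracy and number of target classes, the answer is
$$n\asymp m\sqrt{\min\{m,\log l\}}.$$
In particular, given enough classes, order $n^{2/3}$ samples per class are necessary and sufficient to estimate the $n$-shot error, and to select a feature map that nearly minimizes it. The upper bound concerns the zero-one error, makes no margin, moment or clustering assumption, and holds uniformly over ReLU networks. Beyond the threshold, a nearly perfect feature map can be indistinguishable from one that performs near chance. When class centers are compared by inner products, the threshold becomes $m\min\{m,\log l\}$.

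## 1 Introduction

A pretrained feature map is often adapted to a new task by averaging the embeddings of the labeled examples in each class and assigning a query to the nearest average. Galanti, György and Hutter (2022) analyze this procedure when source and target classes are drawn independently from one distribution. They bound the transfer error by the degree of neural collapse on the source data, plus terms that decrease with the number $l$ of source classes and their size $m$.

The number of target shots $n$ enters their bound unfavorably. They assume $n\le\sqrt m$, and one of their terms is of order $n^2/\sqrt m$. They suggest that this is an artifact of the proof, which raises the question of what the true relation between $m$ and $n$ is. One might expect the limit to be $n\approx m$, since beyond it not even one $n$-shot task can be assembled from the source data. We show that the limit lies polynomially further out.

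**Contributions.** Let $r=\min\{m,\log l\}$. For $n\le cm\sqrt r$ we construct an estimate of the $n$-shot transfer error that is accurate uniformly over a class of feature maps (Theorem 1). For $n\ge Cm\sqrt r$ we show that no accurate estimate exists, even for a single known feature map (Theorem 2). The square root arises because the distance to a class center is quadratic in the samples. For the inner-product classifier the threshold is $mr$ (Theorem 4). These results are information-theoretic, and the constant $c$ given by our proof is too small for practical use.

### 1.1 Related Work

**Bounds for few-shot transfer.** Cao, Law and Fidler (2020) bound the accuracy of prototype classifiers as a function of the number of shots in a Gaussian model. Luthra, Salunkhe and Galanti (2026) sharpen the variance-based bounds of Galanti et al. using directional variances and fourth moments. Such bounds certify a small error for well-clustered features, but they do not determine the error in general. Aliakbarpour et al. (2024) show that realizable linear representations can be learned with fewer samples per task than adaptation requires. Zheng, Achanta and Benjamini (2018) extrapolate accuracy in the number of classes, and we use their moment formula for it. To our knowledge, the range of distribution-free extrapolation in the number of shots has not been studied.

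**Extrapolation from small samples.** Signed estimators that predict the behavior of larger samples go back to Good and Toulmin (1956); see also Orlitsky, Suresh and Wu (2016). Polyanskiy, Suresh and Wu (2017) analyze related estimators by complex analysis. For $l$ coins tossed $m$ times each, Tian, Kong and Valiant (2017) and Vinayak et al. (2019) recover the distribution of biases at rates $1/m$ and $1/\sqrt{m\log l}$ in the respective regimes. This is the resolution of $mr$ tosses, so their results are the Bernoulli counterpart of Theorem 4.

**Polynomial methods.** The exponent $2/3$ is familiar from element distinctness (Aaronson and Shi, 2004; Ambainis, 2007). Our lower bound adapts the small-range distributions and the interpolation argument of Zhandry (2012). Our main technical contribution is the matching upper bound for thresholds of arbitrary quadratic statistics. One of its steps follows the regularity method of Diakonikolas et al. (2010).

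### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $\mathbb I[\cdot]$ for an indicator, and $\operatorname{Avg}$ for an average. The mean of $f$ over a sample $S$ is $\mu_f(S)$. Norms are Euclidean for vectors and Frobenius for matrices. The constant $C$ may change between occurrences, and is absolute unless a dependence is indicated.

## 2 Problem Setup

A class is a distribution on an input space $\mathcal X$, and $\mathcal D$ is a distribution over classes. The source data consist of $m\ge2$ independent samples from each of $l\ge2$ independent classes drawn from $\mathcal D$. Throughout,
$$r:=\min\{m,\log l\}.$$

A target task consists of $k\ge2$ independent classes $P_c\sim\mathcal D$ and samples $S_c\sim P_c^n$. By symmetry we may draw the query $x$ from $P_1$. The *transfer error* of a feature map $f:\mathcal X\to\mathbb R^p$ under the nearest class-center (NCC) rule is
$$\mathcal L_{\mathcal D,n}(f):=\Pr\big[\exists c\ne1:\ \|f(x)-\mu_f(S_c)\|\le\|f(x)-\mu_f(S_1)\|\big].$$
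Ties count as errors. We assume nothing about $\mathcal D$ beyond measurability.

**Network architectures.** The class $\mathcal F$ of feature maps is of one of two kinds. It may be any finite set, in which case we put $H:=\log|\mathcal F|$. It may also consist of the ReLU networks of a fixed architecture with depth $q$ and $W$ weights, in which case $H:=Wq\log(Wlm)$.

## 3 Reweighted Distances

Fix $f$ and $x$, and let $h(y,z)=\langle f(y)-f(x),f(z)-f(x)\rangle$. For a sample $S=(X_1,\dots,X_n)$, write $h_{ij}=h(X_i,X_j)$. Then
$$U:=\sum_{i,j=1}^n h_{ij}=n^2\|f(x)-\mu_f(S)\|^2 .$$
We want to recover the distribution of $U$ while reading far fewer than $n$ samples. The following construction applies to any symmetric real kernel $h$.

**A bilinear statistic.** Take three further independent samples $X_0,X_a,X_b$ from the class. Given weights $w,w'\in\mathbb R^n$, define $w_0,w_0'$ by $\sum_{i=0}^nw_i=\sum_{i=0}^nw_i'=n$, and set
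$$V(w,w'):=\sum_{i,j=0}^n w_iw'_jh_{ij}+\sum_{i=0}^n g_i\,(h_{ii}-h_{ia}-h_{ib}+h_{ab}),\qquad g_i:=\frac{w_i+w_i'}2-w_iw_i'. \tag{1}$$
The second sum corrects the contribution of the diagonal. Three properties are immediate.

- We have $V(w^\circ,w^\circ)=U$, where $w^\circ_0=0$ and $w_1^\circ=\dots=w_n^\circ=1$.
- $V$ is affine in $w$ for fixed $w'$, and affine in $w'$ for fixed $w$.
- $V$ depends only on $X_0,X_a,X_b$ and the *active* samples, those with $w_i\ne0$ or $w_i'\ne0$.

**Birth–death weights.** Fix $\eta\in(0,1/2]$ and let $\nu_0=(1-\eta)\delta_1+\eta\,\mathcal N(1,1)$. Define
$$\nu_\tau:=\sum_{j\ge0}p_j(\tau)\,\nu_0^{*j},\qquad p_0(\tau)=\frac\tau{1+\tau},\qquad p_j(\tau)=\frac{\tau^{j-1}}{(1+\tau)^{j+1}}\quad(j\ge1).$$
For $\tau\ge0$, the $p_j(\tau)$ give the law of a critical birth–death process at time $\tau$. Then $\nu_\tau$ is a probability measure with mean $1$, variance $2\tau+\eta$, and mass $1/(1+\tau)$ away from zero. For complex $\tau$ with $\operatorname{Re}\tau>-1/2$, the series converges locally uniformly in total variation and defines a complex measure of total mass one.

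We draw the weights independently from $\nu_\tau$. For small $\tau$, $V$ behaves like $U$. For $\tau\gtrsim n/m$, $V$ can usually be computed from $m$ samples. We connect these two regimes by analytic continuation.

## 4 Generalization Bounds Beyond the Source Class Size

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $k\ge2$ there is $c=c(\varepsilon,k)>0$ with the following property. If $n\le cm\sqrt r$, there is a randomized estimate $\hat{\mathcal L}(f)$, computed from the source embeddings, such that for every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\big|\hat{\mathcal L}(f)-\mathcal L_{\mathcal D,n}(f)\big|\le\varepsilon+\frac{Ck\sqrt{H+\log(l/\delta)}}{l^{1/3}} .$$

The admissible range of $n$ does not depend on the feature dimension or on the geometry of the classes. The bound is two-sided, so a minimizer of $\hat{\mathcal L}$ has transfer error within twice the right-hand side of the best in $\mathcal F$. Thus one can train for $n$-shot performance on classes of size $O(n^{2/3})$. The next result shows that this range is optimal.

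**Theorem 2.** *For every $\varepsilon\in(0,1)$ and $k\ge2$ there is $C_0=C_0(\varepsilon,k)$ with the following property. If $n\ge C_0m\sqrt r$, there are class distributions $\mathcal D_0,\mathcal D_1$ on a finite subset of a Euclidean space such that, for the identity map $f$,*
$$\mathcal L_{\mathcal D_0,n}(f)\le\varepsilon,\qquad \mathcal L_{\mathcal D_1,n}(f)\ge1-\frac1k-\varepsilon,$$
*while the two laws of the source data are within total variation distance $\varepsilon$. If $n\ge C_0m^{3/2}$, the two laws can be made identical for all $l$.*

Theorem 2 also rules out selecting a good feature map. Concatenate the inputs of independent classes from $\mathcal D_0$ and $\mathcal D_1$, in either order, and let $\mathcal F$ consist of the two coordinate projections. The two orders give source data within distance $2\varepsilon$. For one of them, any learner therefore selects the bad projection with probability at least $1/2-\varepsilon$. The classes in this construction are far from collapsed, so there is no conflict with bounds based on neural collapse.

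Let $N(m,l)$ be the largest integer such that, for each $n\le N(m,l)$, some estimator is within $\varepsilon$ of $\mathcal L_{\mathcal D,n}(f)$ with probability at least $3/4$, for every $\mathcal D$ and every given $f$. Applying Theorem 1 with accuracy $\varepsilon/2$ and Theorem 2 with accuracy $1/25$ gives the following.

**Corollary 3.** *Fix $\varepsilon\in(0,1/5]$ and $k\ge2$. There are $c,C_0,l_0>0$ such that for all $m\ge2$ and $l\ge l_0$,*
$$\big\lfloor cm\sqrt{\min\{m,\log l\}}\big\rfloor\le N(m,l)\le C_0m\sqrt{\min\{m,\log l\}} .$$

Additional classes therefore extend the range until $\log l\approx m$, and after that they do not change its order.

The NCC rule maximizes $2\langle f(x),\mu_f(S_c)\rangle-\|\mu_f(S_c)\|^2$. Dropping the second term changes the answer.

**Theorem 4.** *For the classifier that maximizes $\langle f(x),\mu_f(S_c)\rangle$, with ties counted as errors, Theorems 1 and 2 hold with $mr$ in place of $m\sqrt r$ and $m^2$ in place of $m^{3/2}$.*

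## 5 Main Components of the Analysis

We state the main lemmas here and combine them in Section 5.5. The longer proofs are in the appendices.

### 5.1 Stability under Light Reweighting

The first lemma, proved in Appendix A, compares $V$ with $U$. It allows $U$ to have heavy tails and to have an atom at the threshold.

**Lemma 5.** *For every $\varepsilon>0$ there are $\theta\in(0,1/2]$ and $n_0$ such that the following holds for $n\ge n_0$. Suppose that each of $w-w^\circ$ and $w'-w^\circ$, including coordinate $0$, has at most $\theta n$ nonzero entries and squared norm at most $\theta n$. Then for every class, symmetric kernel $h$ and $t\in\mathbb R$,*
$$\Pr\big[\mathbb I[V(w,w')>t]\ne\mathbb I[U>t]\big]\le\varepsilon .$$

### 5.2 Bounds for Complex Weights

For nonreal $\tau$, the total variation of $\nu_\tau^{\otimes N}$ grows exponentially in $N$. Its values on halfspaces nevertheless stay bounded, as we prove in Appendix B.

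**Lemma 6.** *For $\operatorname{Re}\tau\ge0$ and all $N$, $a\in\mathbb R^N$ and $b\in\mathbb R$,*
$$\big|\nu_\tau^{\otimes N}\{w:\langle a,w\rangle>b\}\big|\le C_\eta(1+|\tau|)^{24}.$$

Now fix the samples, $h$ and $t$, and define
$$G(\tau,\tau'):=(\nu_\tau^{\otimes n}\otimes\nu_{\tau'}^{\otimes n})\{(w,w'):V(w,w')>t\}.$$
The next step is the classical tube argument of several complex variables.

**Lemma 7.** *If $|\arg\tau|\le\pi/4$, then $|G(\tau,\tau)|\le C_\eta|1+\tau|^{48}$.*

*Proof.* The function $\tilde G=G/((1+\tau)(1+\tau'))^{24}$ is holomorphic near the product of the closed right half-planes. If $\tau'\ge0$ is real, condition on $w'$. Since $V$ is affine in $w$, Lemma 6 gives $|\tilde G|\le C_\eta$. The same holds if $\tau\ge0$ is real.

For $\rho>0$ and $0<\vartheta\le\pi/4$, consider
$$\zeta\mapsto\tilde G(\rho e^{\zeta},\rho e^{2i\vartheta-\zeta}),\qquad 0\le\operatorname{Im}\zeta\le2\vartheta .$$
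On each boundary line one argument is real and positive, so the function is bounded there by $C_\eta$. Inside the strip it grows at most exponentially in $|\operatorname{Re}\zeta|$, because $\|\nu_\tau\|_{TV}$ is polynomially bounded in $|\tau|$ (Appendix B). The Phragmén–Lindelöf principle gives the same bound at $\zeta=i\vartheta$. Negative angles follow by conjugation. ∎

### 5.3 Extrapolation to $n$ Samples

The following interpolation formula is proved in Appendix C.

**Lemma 8.** *Let $0<v_0\le1/2$, $\Theta\ge1$, and $v_j=\Theta(1+j/J)$ for $j\in[J]$. There are real $c_j$ with $\sum_j|c_j|\le(8e)^J$ such that every bounded continuous $F$ on $\{\operatorname{Re}v\ge0\}$ that is holomorphic in the interior satisfies*
$$\Big|F(v_0)-\sum_{j=1}^Jc_jF(v_j)\Big|\le e^{-Jv_0/(2\Theta)}\sup|F| .$$

Together, these lemmas give a signed simulation of $U$.

**Lemma 9.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. If $n\le cm\sqrt r$, there is a random triple $(\sigma,w,w')$, independent of the data, such that $|\sigma|\le l^{1/6}$, $V(w,w')$ reads at most $m-1$ samples, and*
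$$\big|\mathbb E[\sigma\,\mathbb I[V>t]]-\Pr[U>t]\big|\le\varepsilon$$
*for every class, symmetric kernel and $t$.*

*Proof.* We prove the bound $4\varepsilon$, which suffices after rescaling. If $n<m$, take $\sigma=1$ and $w=w'=w^\circ$. Otherwise $n\ge m\ge r\ge c^{-2}$, so we may assume that $n$ and $m$ are large in terms of $\varepsilon$.

Take $\theta$ from Lemma 5 and set $\eta=\varepsilon\theta/20$. With weights drawn from $\nu_\eta$, the vector $w-w^\circ$ has expected squared norm $6\eta n$ and expected support size at most $1+3\eta n\le4\eta n$. Markov's inequality and Lemma 5 give
$$\big|\mathbb E\,G(\eta,\eta)-\Pr[U>t]\big|\le2\varepsilon .$$

Let $T=24n/m$. By Lemma 7, $F(v)=G(\sqrt v,\sqrt v)/(1+\sqrt v)^{48}$ is bounded by $C_\eta$ on the right half-plane. Apply Lemma 8 with $v_0=\eta^2$, $\Theta=T^2$ and $J=\lceil C_\varepsilon T^2\rceil$. We obtain times $\tau_j\ge T$ and real coefficients $\lambda_j$, independent of the samples, $h$ and $t$, with
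$$\Big|G(\eta,\eta)-\sum_j\lambda_jG(\tau_j,\tau_j)\Big|\le\varepsilon,\qquad \Gamma:=\sum_j|\lambda_j|\le e^{C_\varepsilon T^2}\le e^{r/6}.$$
The last inequality holds for small $c$.

Draw $j$ with probability $|\lambda_j|/\Gamma$, set $\sigma=\Gamma\operatorname{sign}\lambda_j$, and draw $w,w'$ independently from $\nu_{\tau_j}^{\otimes n}$. Given $j$, the number of active indices in $[n]$ is binomial with mean at most $2n/T=m/12$. It exceeds $m/2$ with probability at most $(e/6)^{m/2}\le2^{-m/2}$. In that event, reset $\sigma$ and all $w_i,w_i'$ with $i\in[n]$ to zero. This changes the expectation by at most $\Gamma2^{-m/2}\le e^{-m/6}\le\varepsilon$. Now at most $m/2+3\le m-1$ samples are read. ∎

### 5.4 Matching Moments

The lower bounds use the following lemma, proved in Appendix D.

**Lemma 10.** *Let $D\ge1$ be an integer and $\alpha\in(0,1/2)$. Consider either of the following choices, where $j\in[D]$:*

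1. *$x_0=1/S$ with $S=\lceil28D^3/\alpha\rceil$, and $x_j=1/\lfloor4D^3/j^2\rfloor$;*
2. *$x_0=\alpha/(7D^2)$, and $x_j=j^2/D^2$.*

*There are distributions $\pi_0,\pi_1$ on $\{0,x_0,\dots,x_D\}$ with the same first $D$ moments such that $\pi_0(0)\ge1-\alpha$ and $\pi_1(x_0)\ge1-\alpha$.*

### 5.5 Proofs of Theorems 1, 2 and 4

**Proof of Theorem 1.** Apply Lemma 9 with accuracy $\varepsilon'=\varepsilon/(k+1)$, and draw an independent triple for each source class $c$. Reserve the last sample $x_c$ of the class as a query. Fill the positions read by (1) with distinct samples from the rest, and call the result $V_c(f,x)$. Since the samples are i.i.d. and independent of the weights, this has the law required in Lemma 9.

Let $R_f(x,t)$ be the probability that $U>t$ for a fresh class and query $x$. Given $x$, the competing classes are independent, so
$$1-\mathcal L_{\mathcal D,n}(f)=\mathbb E\big[R_f(x,U_1)^{k-1}\big], \tag{2}$$
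where $U_1$ is computed from the class of $x$.

Split the source classes into halves $I_1,I_2$, with sizes differing by at most one. Define
$$\bar R_f(x,t)=\operatorname{Avg}_{c\in I_2}\sigma_c\mathbb I[V_c(f,x)>t],\qquad \hat R_f(x,t)=\min\Big\{1,\ \sup_{s\ge t}\bar R_f(x,s)\Big\},$$
$$\hat{\mathcal L}(f)=1-\operatorname{Avg}_{c\in I_1}\sigma_c\,\hat R_f\big(x_c,V_c(f,x_c)\big)^{k-1}.$$
Both $\hat R_f$ and $R_f$ are nonincreasing in $t$ with values in $[0,1]$, and $\sup_t|\hat R_f-R_f|\le\sup_t|\bar R_f-R_f|$. Put
$$\Delta_2=\mathbb E_x\sup_{f,t}\big|\bar R_f(x,t)-\mathbb E\bar R_f(x,t)\big|,\qquad \Delta_1=\sup_f\big|\hat{\mathcal L}(f)-\mathbb E[\hat{\mathcal L}(f)\mid I_2]\big|,$$
where the conditioning is on the data and triples of $I_2$.

A nonincreasing function into $[0,1]$ is a mixture of indicators of lower half-lines, including $\emptyset$ and $\mathbb R$. By taking limits and complements, Lemma 9 applies to each of these with error $2\varepsilon'$. Apply this to $\hat R_f(x,\cdot)^{k-1}$, and then replace $\hat R_f$ by $R_f$. By (2),
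$$\sup_f|\hat{\mathcal L}(f)-\mathcal L_{\mathcal D,n}(f)|\le\Delta_1+2\varepsilon'+(k-1)(\varepsilon'+\Delta_2). \tag{3}$$

To bound the deviations, fix the data, the triples and at most $l$ queries. As $f$ varies, the signs of the differences $V_c(f,x)-V_{c'}(f,x)$ form at most $e^{CH}$ patterns. This is clear for finite $\mathcal F$.

For networks we use Warren's bound: $M$ polynomials of degree at most $d$ in $W$ variables have at most $(8edM)^W$ sign vectors (Goldberg and Jerrum, 1995). Apply it layer by layer to the at most $2lmW$ preactivations, as in Bartlett et al. (2019). This partitions the weight space into $e^{CH}$ cells, on each of which every $V_c(f,x)$ is a polynomial of degree at most $2q$. One more application, to at most $l^3$ differences, proves the claim.

These patterns determine the summands in $\Delta_1$. For fixed $x$, they also determine the summands in $\Delta_2$, up to $l+1$ choices for the position of $t$. All summands are bounded by $l^{1/6}$. Symmetrization, Massart's lemma and McDiarmid's inequality give, with probability at least $1-\delta$,
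$$\max\{\Delta_1,\Delta_2\}\le Cl^{1/6}\sqrt{(H+\log(l/\delta))/l}.$$
Substituting in (3) proves the theorem. ∎

**Proof of Theorem 2.** Let $D=\min\{m,\lceil\log_2(l/\varepsilon)\rceil\}$, so that $D\le C_\varepsilon r$. We will choose $K$ large and then $\alpha$ small, depending only on $\varepsilon$ and $k$. Use the first case of Lemma 10 and set $\beta=K\sqrt S/n$. For large $C_0$ we have $\beta\le D/(6m)$.

*The classes.* Fix a large alphabet $[N]$. A class of type $1/s$ has a tag $y$ and $s$ slots, each holding a symbol. The tag and the symbols are independent and uniform on $[N]$. A sample is *marked* with probability $\beta$. A marked sample takes the symbol of a uniformly chosen slot, and an unmarked sample takes a fresh uniform symbol. In a class of type $0$, marked samples also take fresh symbols. A sample with symbol $a$ is the vector $(e_a,e_y/(2n))\in\mathbb R^{2N}$. Under $\mathcal D_i$, the type is drawn from $\pi_i$.

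*The source data.* Condition on which samples of a class are marked, and suppose that $j\le D$ are. A given partition of these into $b$ groups sharing a slot has probability
$$s^{-(j-b)}\prod_{i=0}^{b-1}(1-i/s).$$
This is a polynomial in $1/s$ of degree at most $D$, and its value at zero is correct for type $0$. Given the partition, the law of the samples does not depend on the type. Hence the conditional laws under $\mathcal D_0$ and $\mathcal D_1$ agree.

If $D=m$, the source laws are therefore identical for all $l$. We may always take $D=m$ when $n\ge C_0m^{3/2}$. If $D<m$, their distance is at most
$$l\Pr[\operatorname{Bin}(m,\beta)>D]\le l(e/6)^D\le\varepsilon .$$

*The transfer errors.* As $N\to\infty$, independently drawn tags and symbols in a target task are distinct with probability $1-o(1)$. Suppose that they are, and that the query shares no slot with $S_1$. Let $Z_c$ count the pairs in $S_c$ that share a slot. Then
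$$n^2\|x-\mu_f(S_c)\|^2=n^2+n+2Z_c+\tfrac12\mathbb I[c\ne1].$$
The query is thus classified correctly exactly when $Z_1\le Z_c$ for all $c$.

Under $\mathcal D_0$, all $k$ types are $0$ with probability at least $1-k\alpha$. The error is therefore at most $k\alpha+o(1)$.

Under $\mathcal D_1$, all types are $1/S$ with probability at least $1-k\alpha$. Given this, the query shares a slot with $S_1$ with probability at most $n\beta^2/S\le K/\sqrt S$. The $Z_c$ are i.i.d., with mean $\binom n2\beta^2/S\ge K^2/4$.

Disjoint pairs of samples give independent indicators. The Chen–Stein bound (Arratia, Goldstein and Gordon, 1989, Theorem 1) therefore places $Z_c$ within total variation distance
$$n^3\beta^4/S^2+n^3\beta^3/S^2\le2K^3/\sqrt S$$
of a Poisson variable with the same mean. The two terms bound the sums, over overlapping pairs, of the products of the means and of the joint means. Each atom of $Z_c$ thus has mass at most $2/K+2K^3/\sqrt S$. Since $Z_1$ is the strict minimum with probability at most $1/k$, the accuracy is at most
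$$\frac1k+k\Big(\frac2K+\frac{2K^3}{\sqrt S}\Big)+\frac K{\sqrt S}+k\alpha+o(1).$$
As $S\ge28/\alpha$, choosing $K$, then $\alpha$, then $N$ completes the proof. ∎

**Proof of Theorem 4.** For the upper bound, take $h(y,z)=-\frac12\langle f(x),f(y)+f(z)\rangle$, so that $U=-n^2\langle f(x),\mu_f(S)\rangle$. The second sum in (1) vanishes, and $V$ is jointly affine in $(w,w')$. Lemma 6 now bounds $G(\tau,\tau)/(1+\tau)^{24}$ on the whole right half-plane. In the proof of Lemma 9, apply Lemma 8 to this function with $v_0=\eta$, $\Theta=T$ and $J=\lceil C_\varepsilon T\rceil$. Then $\Gamma\le e^{r/6}$ whenever $n\le cmr$, and $n\ge m$ forces $m\ge1/c$. The rest of the argument is unchanged.

For the lower bound, keep $D$ and use the second case of Lemma 10. Set $\beta=K/(nx_0)$, which is at most $D/(6m)$ once $n\ge42KmD/\alpha$. A sample from a class with type $u$ and tag $y$ is $(1+B,e_y/(2n))$. Here $B$ is Bernoulli$(u)$ if the sample is marked, and zero otherwise. The law of at most $D$ marked samples is a polynomial in $u$ of degree at most $D$, so the source data are indistinguishable as before.

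Let $Z_c$ be the sum of the bits in $S_c$. When the tags are distinct, the query is classified correctly exactly when $Z_1\ge Z_c$ for all $c$. For type $0$ this always holds. For type $x_0$, the $Z_c$ are independent $\operatorname{Bin}(n,K/n)$ variables with $K/n\le1/2$. Their atoms are $O(K^{-1/2})$, so the accuracy is at most $1/k+O(k/\sqrt K)$. Choose the parameters as before. ∎

## 6 Conclusions

For fixed accuracy and a fixed number of target classes, $l$ source classes of size $m$ determine the NCC transfer error up to order $m\sqrt{\min\{m,\log l\}}$ shots, and no further. The proof explains the form of this threshold. Extrapolation amplifies errors by $\exp(O(n^2/m^2))$, and the amplification must be absorbed both by averaging over $l$ classes and by an exponentially small truncation error in $m$. We have not determined the dependence of the constants on $\varepsilon$ and $k$. Our NCC lower bound also uses high-dimensional features, and the threshold in a prescribed dimension remains open.

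## Appendix A. Proof of Lemma 5

For a multilinear polynomial $Q$ in uniform signs, let $\|Q\|_2^2=\mathbb EQ^2$ and $\operatorname{Inf}_i(Q)=\mathbb E(\partial_iQ)^2$. We use the invariance principle (Mossel, O'Donnell and Oleszkiewicz, 2010, Theorem 2.1) together with the inequality of Carbery and Wright (2001). They imply that if $Q$ has degree at most two, variance one and all influences at most $\gamma$, then
$$\sup_t\Pr[|Q-t|\le s]\le C(\sqrt s+\gamma^{c_0}) \tag{4}$$
for an absolute constant $c_0>0$.

**Lemma 11.** *For every $\varepsilon\in(0,1)$ there are $K$ and $\delta>0$ such that every nonzero $Q$ of degree at most two has a restriction $Q_\rho$, fixing at most $K$ variables, with $\Pr[|Q_\rho|\le\delta\|Q\|_2]\le\varepsilon$.*

*Proof.* Assume $\|Q\|_2=1$. The influences sum to at most $2$, so at most $2/\gamma$ of them exceed $\gamma$. Fix these variables at random. For every other variable, Jensen's and Bonami's inequalities give
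$$\mathbb E_\rho\operatorname{Inf}_i(Q_\rho)^2\le\mathbb E(\partial_iQ)^4\le9\operatorname{Inf}_i(Q)^2.$$
For small $\gamma$, some $\rho$ therefore satisfies
$$\|Q_\rho\|_2^2-\gamma^{-1/2}\sum_i\operatorname{Inf}_i(Q_\rho)^2\ge1-18\sqrt\gamma\ge\tfrac12 .$$
Then $\tilde Q=Q_\rho/\|Q_\rho\|_2$ has influences at most $2\gamma^{1/4}$, and $|Q_\rho|\le\delta$ implies $|\tilde Q|\le2\delta$. If $\operatorname{Var}\tilde Q\le\varepsilon/4$, Chebyshev's inequality gives $\Pr[|\tilde Q|\le1/3]\le\varepsilon$. Otherwise normalize the variance and apply (4), with $\gamma$ and $\delta$ small in terms of $\varepsilon$. ∎

We now prove Lemma 5 with failure probability $3\varepsilon$. Take $K,\delta$ from Lemma 11, and choose an integer $R$ with $(1-2^{-K})^R\le\varepsilon$.

**(A) A finite population.** Enlarge the index set $\{0,1,\dots,n,a,b\}$ to a set $I$ of size $2n$, extending $w,w',w^\circ$ and $g$ by zero. By exchangeability, it suffices to treat a fixed population $Y$ of $2n$ labeled points, assigned to the indices by a uniform bijection $\pi:I\to Y$. We identify indices with their images when writing weights.

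Order $I$ so that it starts with $1,\dots,n$. Let $I'$ consist of its first $B$ elements, where $B\sim\operatorname{Bin}(2n,1/2)$ is independent of $\pi$. Then $A=\pi(I')$ is a uniform random subset of $Y$, and we write $u$ for its indicator.

Let $E\subset I$ consist of $a$, $b$ and all indices at which $w,w',w^\circ,u$ do not all agree. Except with probability $1/(2\theta^2n)$, we have $|B-n|\le\theta n$. In that case $|E|\le4\theta n$ for large $n$.

**(B) Removing a few points.** Let $J\subset Y$ have size at most $RK\le n$, and let $J^+=J\cap A$. Call $J$ *clean* if it is disjoint from $\pi(E)$. By orthogonal projection, for distinct $y,z\notin J$ we can write
$$h_{yz}=\alpha_y+\alpha_z+\Omega_{yz},$$
where $\Omega$ is symmetric with zero diagonal and zero row sums. Put $d_y=h_{yy}-2\alpha_y$.

Suppose that $J$ is clean. Its points have weight one if they lie in $J^+$ and weight zero otherwise. The remaining weights sum to $n'=n-|J^+|$. For the remaining points other than $a,b$,
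$$h_{yy}-h_{ya}-h_{yb}+h_{ab}=d_y-\Omega_{ya}-\Omega_{yb}+\Omega_{ab}.$$
Substituting in (1) gives
$$V-t=q_0+\sum_{y}\frac{w_y+w'_y}2\,\beta_y+\sum_{y\ne z}w_yw'_z\Omega_{yz}+\sum_yg_y(\Omega_{ab}-\Omega_{ya}-\Omega_{yb}), \tag{5}$$
with sums over $Y\setminus J$. Here $\beta$ is obtained by centering the vector with entries $2\sum_{z\in J^+}h_{yz}+2n'\alpha_y+d_y$. The quantities $q_0,\beta,\Omega$ are determined by $(J,J^+)$, and do not otherwise depend on $\pi$ or on the weights. In particular, (5) with $w=w'=w^\circ$ gives $U-t$.

Whether or not $J$ is clean, define
$$Q:=q_0+\sum_yu_y\beta_y+\sum_{y\ne z}u_yu_z\Omega_{yz}.$$
This is a polynomial in the signs $2u_y-1$. The zero-sum conditions give
$$\|Q\|_2^2=q_0^2+\|\beta\|^2/4+\|\Omega\|^2/8.$$

**(C) Comparing $V$ and $U$ with $Q$.** Fix $J$. Condition on $B$, with $|B-n|\le\theta n$, and on positions for the points of $J$ that make it clean. The remaining $N\ge n$ points are assigned uniformly. By (5), both $V-t-Q$ and $U-t-Q$ have the form
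$$\sum_i\xi_i\beta_{\pi(i)}+\sum_{i\ne j}M_{ij}\Omega_{\pi(i)\pi(j)}$$
for fixed $\xi,M$ with $\|\xi\|^2\le C\theta n$ and $\|M\|^2\le C\theta n^2$. Indeed, $w,w',w^\circ$ are each within $2\sqrt{\theta n}$ of $u$, and all four vectors have norm at most $2\sqrt n$. Moreover, writing $v=w-w^\circ$ and $v'=w'-w^\circ$, we have $|g_i|\le(|v_i|+|v_i'|)/2+|v_iv_i'|$, so $\sum_i|g_i|\le2\theta n$.

Under permutations, the zero-sum vectors form an irreducible representation of dimension $N-1$. The symmetric matrices with zero diagonal and zero row sums form one of dimension $N(N-3)/2$. By Schur's lemma, the two sums above have second moments at most
$$\frac{\|\xi\|^2\|\beta\|^2}{N-1}\qquad\text{and}\qquad\frac{2\|M\|^2\|\Omega\|^2}{N(N-3)}.$$
Both are at most $C\theta\|Q\|_2^2$. Thus, except with conditional probability $C\theta/\delta^2$,
$$\max\{|V-t-Q|,\ |U-t-Q|\}\le\delta\|Q\|_2 . \tag{6}$$

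**(D) Choosing $J$.** Start with $J=\emptyset$ and perform at most $R$ rounds. In each round, form $Q$ and stop if it is identically zero. Otherwise reveal $u$ on the variables selected by Lemma 11. Stop if the revealed values equal the restriction $\rho$. If they do not, add these points to $J$ and continue.

The unrevealed bits remain uniform, so the procedure fails to stop with probability at most $\varepsilon$. By Lemma 11, the probability that it stops with $Q\not\equiv0$ and $|Q|\le\delta\|Q\|_2$ is also at most $\varepsilon$.

The revealed set is a function of $A$. Given $A$, the map $\pi$ is uniform among bijections sending $I'$ to $A$. When $|B-n|\le\theta n$, each revealed point therefore lies in $\pi(E)$ with probability at most $8\theta$.

The event that a round starts at a given pair $(J,J^+)$ depends only on $A\cap J$, so (C) applies in every round. Hence, outside an event of probability at most
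$$2\varepsilon+\frac1{2\theta^2n}+8RK\theta+\frac{CR\theta}{\delta^2},$$
the procedure stops, (6) holds, and either $Q\equiv0$ or $|Q|>\delta\|Q\|_2$. In the first case $V=U=t$. In the second, $V-t$ and $U-t$ have the same strict sign. Taking $\theta$ small and then $n_0$ large finishes the proof. ∎

## Appendix B. Proof of Lemma 6

**(A) One coordinate.** The Fourier transform of $\nu_0$ is $\chi(u)=e^{iu}(1-\eta+\eta e^{-u^2/2})$. With $u_*=\min\{1,|u|\}$,
$$|\chi(u)|\le1-\eta u_*^2/3,\qquad \eta u_*/3\le|1-\chi(u)|\le2u_* .$$
For $u\ne0$, put $y=1/(1-\chi(u))$. Then $2\operatorname{Re}y-1=(1-|\chi|^2)/|1-\chi|^2\ge\eta/12$. Summing the geometric series shows that $\nu_\tau$ has transform $\varphi=1-1/(\tau+y)$. Therefore
$$1-|\varphi(u)|^2=\frac{2\operatorname{Re}(\tau+y)-1}{|\tau+y|^2}\ge\frac{\eta^3u_*^2}{108(1+|\tau|)^2}.$$

Let $\omega=\sum_jp_j(\tau)(1-\eta)^j\delta_j$ be the discrete part of $\nu_\tau$, with transform $\psi$. For $j\ge1$,
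$$|p_j(\tau)|\le\exp\big(-(j-1)/(2(1+|\tau|)^2)\big).$$
In particular, $\|\nu_\tau\|_{TV}\le C(1+|\tau|)^2$. The generating function $\sum_jp_jz^j$ has value and derivative $1$ at $z=1$, and its first two derivatives on the unit disk are at most $C(1+|\tau|)^6$. Evaluating it at $\chi(u)$ gives $\varphi$, and evaluating it at $(1-\eta)e^{iu}$ gives $\psi$. Thus, for a suitable $\Lambda=C_\eta(1+|\tau|)^6\ge2$ and $\kappa=1/\Lambda$,
$$|\varphi(u)|\le e^{-\kappa u_*^2},\quad|\varphi(u)-e^{iu}|\le\Lambda u^2,\quad|\varphi(u)-\psi(u)|\le\frac\Lambda{|u|},\quad\sum_j|\omega(j)|e^{\kappa j}\le\Lambda . \tag{7}$$
Since $\psi$ is periodic, the first and third bounds imply $|\psi|\le e^{-\kappa}$ everywhere. It suffices to bound the measure of a halfspace by $C\Lambda^4$.

**(B) The discrete part.** We claim that for $j\ge1$ and every open halfspace $\mathcal H\subset\mathbb R^j$,
$$|\omega^{\otimes j}(\mathcal H)|\le Cj^2\Lambda e^{-\kappa j}. \tag{8}$$
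Let $L=\lceil3j\Lambda^2\rceil$. Outside the box $\{0,\dots,L\}^j$, the measure $\omega^{\otimes j}$ has total variation at most $j\Lambda^je^{-\kappa L}\le e^{-\kappa j}$. Its restriction to the box therefore has Fourier transform bounded by $2e^{-\kappa j}$.

Consider the linear system requiring an affine function to be at least $1$ on the points of the box in $\mathcal H$, and at most $0$ on the other points of the box. It is feasible and has full column rank, so it has a vertex. By Cramer's rule, a positive multiple of this vertex is a solution with integer coefficients of size at most $(j+1)!L^{j+1}$.

On the box, membership in $\mathcal H$ is thus equivalent to an integer affine function lying in $\{1,\dots,L'\}$, where $\log L'\le Cj\log(jL)$. The indicator of this interval is an integral of characters against a Dirichlet kernel of $L^1$ norm $O(1+\log L')$. This proves (8).

**(C) Separating the scales.** Discard zero coefficients, the case $a=0$ being trivial, and sort so that $|a_1|\ge\dots\ge|a_N|>0$. By right-continuity in $b$, we may assume that the law of $\langle a,w\rangle$ has no atom at $b$. With $\Phi(t)=\prod_i\varphi(a_it)$, Fourier inversion gives
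$$2\nu_\tau^{\otimes N}\{\langle a,w\rangle>b\}-1=\frac1{\pi i}\lim_{\alpha\downarrow0,\ \beta\uparrow\infty}\int_{\alpha<|t|<\beta}\Phi(t)e^{-ibt}\frac{dt}t. \tag{9}$$
Set $t_j=1/|a_j|$, $t_0=0$ and $t_{N+1}=\infty$. Let $m_j=\sum_{i>j}a_i$ and $s_j^2=\sum_{i>j}a_i^2$. On the range $t_j\le|t|<t_{j+1}$, replace $\Phi$ by
$$\Phi_j(t)=\Psi_j(t)\,e^{im_jt-\kappa s_j^2t^2},\qquad\Psi_j(t)=\prod_{i\le j}\psi(a_it).$$
Replacing one factor at a time and using (7) gives
$$|\Phi(t)-\Phi_j(t)|\le C\Lambda\,e^{-\kappa j-\kappa s_j^2t^2}\big(jt_j/|t|+s_j^2t^2\big).$$
The integral of this bound against $dt/|t|$ over the range is at most $C\Lambda(j+\Lambda)e^{-\kappa j}$. The total cost of the replacements is at most $C\Lambda^3$.

**(D) The remaining integrals.** Let $\mu_j$ be the measure with transform $\Psi_j$. For every $b'\in\mathbb R$ and $\beta>0$,
$$\mathrm{p.v.}\!\int\Psi_j(t)e^{-ib't-|t|/\beta}\frac{dt}t=2i\int\arctan(\beta(x-b'))\,d\mu_j(x).$$
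Up to the factor $\pi/2$, the arctangent is an average of shifted sign functions. By (8), the right-hand side is at most $C(j+1)^2\Lambda e^{-\kappa j}$ in modulus. This also holds for $j=0$, where $\mu_0=\delta_0$.

For $0<\alpha<\beta$, the function $e^{-|t|/\beta}-e^{-|t|/\alpha}$ differs from $\mathbb I[\alpha<|t|<\beta]$ by at most $C$ in $L^1(dt/|t|)$. Since $|\Psi_j|\le e^{-\kappa j}$,
$$\sup_{\alpha,\beta,b'}\Big|\int_{\alpha<|t|<\beta}\Psi_j(t)e^{-ib't}\frac{dt}t\Big|\le C(j+1)^2\Lambda e^{-\kappa j}.$$
The factor $e^{-\kappa s_j^2t^2}$ is a mixture of cutoffs $\mathbb I[|t|<\beta]$, so the same bound holds for the contribution of $\Phi_j$ to (9). Summing over $j$ gives $C\Lambda^4$. ∎

## Appendix C. Proof of Lemma 8

Let $B(v)=\prod_{j=1}^J(v_j-v)/(v_j+v)$. It has modulus one on the imaginary axis, and
$$0<B(v_0)\le\prod_j(1-v_0/v_j)\le e^{-Jv_0/(2\Theta)}.$$
Integrate
$$F(v)\,\frac{B(v_0)}{B(v)}\,\frac{2v_0}{v^2-v_0^2}$$
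around large half-disks in the right half-plane. The contribution of the arcs tends to zero. The imaginary axis contributes at most $2\pi B(v_0)\sup|F|$ in modulus. The residue theorem gives the claimed approximation with
$$c_j=-\frac{2v_0B(v_0)}{B'(v_j)(v_j^2-v_0^2)}.$$
Finally,
$$|c_j|\le\frac{4v_0v_j}{v_j^2-v_0^2}\prod_{i\in[J]\setminus\{j\}}\frac{v_i+v_j}{|v_i-v_j|}\le\frac{3(4J)^{J-1}}{(j-1)!\,(J-j)!},$$
so $\sum_j|c_j|\le3(8J)^{J-1}/(J-1)!\le(8e)^J$. ∎

## Appendix D. Proof of Lemma 10

Lagrange interpolation gives $Q(0)=\sum_{j=0}^D\ell_jQ(x_j)$ for polynomials of degree at most $D$, where $\ell_j=\prod_{i\ne j}x_i/(x_i-x_j)$. We show that $\sum_{j\ge1}|\ell_j|\le\alpha$. First,
$$\prod_{i\in[D]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le2e^{-j^2/(2D)}. \tag{10}$$
In the second case, this is the modulus of the part of $\ell_j$ with $i\ge1$.

In the first case, write $M=4D^3$ and $s_j=\lfloor M/j^2\rfloor$. Then $x_i/(x_i-x_j)=s_j/(s_j-s_i)$, and
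$$|s_j-s_i|\ge M|j^{-2}-i^{-2}|-1\ge M|j^{-2}-i^{-2}|\Big(1-\frac{j^2}{4D^2}\Big),$$
because $i^2/|i^2-j^2|\le D$. The nodes are therefore distinct, and rounding increases the product in (10) by a factor of at most $e^{j^2/(2D)}$.

In both cases the factors with $i\ge1$ have product at most $2$ in modulus. The factor with $i=0$ has modulus $x_0/(x_j-x_0)\le2\alpha/(7j^2)$. Hence $\sum_{j\ge1}|\ell_j|\le\frac{4\alpha}7\cdot\frac{\pi^2}6<\alpha$.

Since the $\ell_j$ sum to one, $\ell_0>0$. Writing $\ell_j^\pm$ for positive and negative parts, the nonnegative measures
$$\delta_0+\sum_{j\ge1}\ell_j^-\delta_{x_j}\qquad\text{and}\qquad\ell_0\delta_{x_0}+\sum_{j\ge1}\ell_j^+\delta_{x_j}$$
have equal moments of orders $0,\dots,D$, and their common mass is at least one. Normalizing them gives $\pi_0$ and $\pi_1$. ∎
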